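# Deciding Whether Compact Occupancy States Stay Compact

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized partially observable Markov decision process (Dec-POMDP) can be solved as an MDP over occupancy states, whose dimension grows exponentially with time. Two lossless compressions counter this growth: local probabilistic equivalence (LPE) and truncation probabilistic equivalence (TPE). On several benchmarks, the compressed states appear to stop growing. We ask whether one can tell from the model that they stay bounded at every horizon. For TPE, we prove a gap theorem. With $n$ states and any number of agents, either the truncation parameter never exceeds $n^2$, or some policy makes it $t-O(1)$ at time $t$. The bound is tight up to a factor $2+o(1)$. Deciding which case holds takes polynomial time in the full occupancy MDP, but is Ackermann-complete in the compact one. For LPE, boundedness of the compact occupancy states is undecidable. Both hardness results hold with two agents and strictly positive probabilities.

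## 1. Introduction

Teams of robots, sensors or network nodes often have to act on observations that they cannot share. The Dec-POMDP models such teams, and solving it optimally over a finite horizon is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). Exact planners therefore depend on structure that keeps the relevant information small.

Dibangoye, Amato, Buffet, and Charpillet (2016) recast a Dec-POMDP as a deterministic MDP over *occupancy states*, which are distributions over hidden states and joint histories. They compress these states by replacing groups of private histories with *labels*. LPE groups the histories that induce the same belief about the state and the other agents' histories. TPE groups histories by their last $m$ steps, where the *local truncation parameter* $m$ is the least length for which each group lies within an LPE class. Either choice yields a *compact occupancy MDP* with the same optimal value as the original problem.

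In their experiments, the number of TPE labels often levels off as the horizon increases. If a bound of this kind holds for all reachable states, the compact occupancy MDP has a fixed dimension, like the belief MDP of a single agent. An experiment, however, covers finitely many horizons. This raises the question we study: *can one decide from the model whether its compact occupancy states stay bounded forever?*

Table 1 gives the answer for models with $n$ hidden states.

| Property, over all horizons | Policies | Complexity | Bound, when finite |
|---|---|---|---|
| Truncation parameter is bounded | all | polynomial time | at most $n^2$ |
| Truncation parameter is bounded | compact | Ackermann-complete | at most $n^2$ |
| At most $k$ LPE labels per agent | compact | Ackermann-complete | given |
| Number of LPE labels is bounded | compact | undecidable | no computable bound in the model size |

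*Table 1: Summary of the results.*

The first row gives a polynomial-time certificate that a fixed window of recent history suffices for optimal control at every horizon. The other rows arise because compression restricts the planner: a compact decision rule may treat two histories differently only if some determinant is nonzero. We show that this restriction can enforce the rules of a counter machine with resets.

## 2. Background on Compact Occupancy States

This section fixes the notation, defines the quantities we want to bound, and reviews earlier results.

### 2.1 Problem Definition and Notations

A model $M$ has a set $I$ of agents, a set $S$ of $n$ states, joint actions $A=\times_iA^i$, joint observations $Z=\times_iZ^i$, an initial belief $b_0$, transition matrices $p^a$ and observation probabilities $o^{a,z}(\dot s)$. All probabilities are rational and listed explicitly. The model is *positive* if none of them is zero. Rewards and the horizon play no role in our question.

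A *letter* of agent $i$ is a pair $c^i=(a^i,z^i)$, and a private history is a word of letters. A joint letter $c=(a,z)$ has the matrix $p^c(s,\dot s)=p^a(s,\dot s)\,o^{a,z}(\dot s)$. For a joint history $\theta=c_1\cdots c_t$, define the row vector
$$u(\theta)=b_0\,p^{c_1}\cdots p^{c_t}.$$

A *policy* gives each agent, at each time, a deterministic decision rule from its private histories to its actions. The step-$t$ occupancy state is $\xi_t(s,\theta)=u(\theta)(s)$ if each agent's part of $\theta$ is consistent with that agent's rules, and $0$ otherwise.

When an agent $i$ is fixed, we write $\theta=(x,y)$, where $x$ is its history and $y$ collects the others. The *row* of $x$ in $\xi$ is the vector $(\xi(s,x,y))_{s,y}$. We call $x$ *live* if its row is nonzero.

### 2.2 Compact Policies

**Definition 1.** *Two live histories of an agent are **LPE** if their rows are proportional. We write $\ell_\xi$ for the largest number of LPE classes of any agent. The **local truncation parameter** $m_\xi$ is the least $m$ such that, for every agent, live histories with the same last $m$ letters are LPE.*

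A history shorter than $m$ counts as its own suffix. We will often use the following restatement:

> $(\ast)$ $m_\xi>k$ if and only if some agent has two histories with the same last $k$ letters and linearly independent rows.

**Definition 2.** *A policy is **LPE-compact** if each step-$t$ rule is constant on the LPE classes of $\xi_t$. It is **TPE-compact** if each step-$t$ rule depends only on the last $m_{\xi_t}$ letters. Taking suprema over all times $t$ and the indicated policies, let*
$$m_{\rm all}=\sup_{\text{all}}m_{\xi_t},\qquad m_{\rm TPE}=\sup_{\text{TPE-compact}}m_{\xi_t},\qquad \ell_{\rm LPE}=\sup_{\text{LPE-compact}}\ell_{\xi_t}.$$

Compact policies are the action sequences of the compact occupancy MDPs. For every reward function and horizon, each of the two classes contains an optimal policy (Dibangoye et al., 2016, Theorems 4 and 5).

**Example 1** (Multi-agent tiger: unbounded growth). *Suppose both agents in the tiger problem always listen. This policy is compact in both senses. Two histories are LPE exactly when they contain equally many "hear left" observations. Hence $\ell_{\xi_t}=t+1$ and $m_{\xi_t}=t$.*

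We need two basic properties of clustering. The second is due to Oliehoek, Spaan, Amato, and Whiteson (2013).

**Lemma 1.**

*a. For each agent, retain a set of live histories that meets every LPE class. Either delete all the other histories, or merge each live one into a retained history of its class. In both cases the retained rows stay nonzero, and the same pairs of them are proportional.*

*b. If two LPE histories are assigned the same action, then their extensions by the same letter are either both not live, or both live and LPE.*

*Proof.* (a) Write the row of each live $x$ as $\alpha^i(x)>0$ times the row of its retained representative $\rho^i(x)$. Applying this to each agent in turn gives
$$\xi(s,\theta)=\xi(s,\rho(\theta))\prod_i\alpha^i(\theta^i).$$
Thus every deleted nonzero column is a positive multiple of a retained column. Merging only rescales the retained rows and columns by positive factors.

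(b) The two new rows are obtained from the two old rows by the same linear map. □

By part (b), every TPE-compact policy satisfies
$$m_{\xi_{t+1}}\le m_{\xi_t}+1.\tag{1}$$
By induction, the lemma and (1) show that compressing after every step gives the same $m$ and $\ell$ as computing them from the full occupancy state. We may therefore work with full occupancy states under compact policies.

### 2.3 Limitations of Current Results

Bounded representations are known for particular classes of models, notably transition- and observation-independent Dec-MDPs (Becker, Zilberstein, Lesser, & Goldman, 2004). Oliehoek et al. (2013) explain the bounded cluster counts of some benchmarks by features of those domains. Dibangoye, Buffet, and Simonin (2015) give a methodology for deriving such structural results. These works provide sufficient conditions. To our knowledge, the decision problem has not been studied.

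The closest quantitative results concern one observer without control, and go back to the theory of definite automata (Perles, Rabin, & Shamir, 1963). Béal, Jugé, Gilburg, Mairesse, and Perrin (2026) use exterior algebra to show that a stationary hidden Markov measure of dimension $n$ with finite Markov order has order at most $\binom n2$, and that this is tight. Our setting adds two difficulties. A row is indexed by the other agents' entire histories, so its dimension is unbounded. In addition, the available decision rules depend on the parameter being bounded.

## 3. Bounding the Local Truncation Parameter

Section 3.1 reduces the comparison of two rows to a matrix of fixed size. Section 3.2 proves the gap theorem, and Section 3.3 derives a polynomial-time test.

### 3.1 Witness Matrices

Fix an agent $i$. For joint histories $\theta=(x,y)$ and $\theta'=(x',y')$ of equal length, define the $n\times n$ *witness matrix*
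$$\Omega(\theta,\theta')=u(x,y)^\top u(x',y')-u(x',y)^\top u(x,y').$$
If $\theta$ and $\theta'$ are consistent with a policy, then so are $(x',y)$ and $(x,y')$. Entry $(s,s')$ of $\Omega$ is then the minor of the rows $x,x'$ at the columns $(s,y),(s',y')$. Hence two consistent histories $x,x'$ have independent rows if and only if $\Omega\ne0$ for some consistent $y,y'$.

If the joint letters $c,c'$ agree for agent $i$, then
$$\Omega(\theta c,\theta'c')=(p^c)^\top\,\Omega(\theta,\theta')\,p^{c'}.\tag{2}$$

For $F\subseteq I\setminus\{i\}$, let $\Gamma_F$ be the set of maps $X\mapsto(p^c)^\top Xp^{c'}$ in which $c$ and $c'$ agree for all agents outside $F$. Let $N_F$ be the set of matrices sent to zero by all sufficiently long compositions of maps in $\Gamma_F$. This is a $\Gamma_F$-invariant subspace. If $F\subseteq G$, then $\Gamma_F\subseteq\Gamma_G$ and $N_G\subseteq N_F$.

The next lemma is the reason our bound does not depend on the number of agents.

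**Lemma 2.** *Let $F_0\subseteq\dots\subseteq F_k$. Let $X_0,\dots,X_k$ be nonzero matrices such that each $X_r$ with $r\ge1$ is the image of $X_{r-1}$ under a map in $\Gamma_{F_r}$. If $X_r\in N_{F_r}$ for every $r$, then $X_0,\dots,X_k$ are linearly independent.*

*Proof.* We show that no $X_r$ lies in the span of the later matrices. Let $q\ge r$ be the largest index with $X_r\in N_{F_q}$. Set $U_0=N_{F_{q+1}}$, or $U_0=\{0\}$ if $q=k$. Then $U_0$ is $\Gamma_{F_q}$-invariant and does not contain $X_r$.

Let $U_h$ consist of the matrices sent into $U_0$ by every composition of $h$ maps in $\Gamma_{F_q}$. These subspaces are $\Gamma_{F_q}$-invariant and increase with $h$. Since $X_r\in N_{F_q}$, there is a least $h\geq 1$ with $X_r\in U_h$.

For $r<r'\le q$, the matrix $X_{r'}$ is obtained from $X_r$ by one or more maps in $\Gamma_{F_q}$, so it lies in $U_{h-1}$. For $r'>q$, we have $X_{r'}\in N_{F_{r'}}\subseteq U_0\subseteq U_{h-1}$. Thus $U_{h-1}$ contains all the later matrices, but not $X_r$. □

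### 3.2 The Gap Theorem

**Theorem 1** (Gap). *Consider either the class of all policies or the class of TPE-compact policies. Exactly one of the following holds.*

*a. Every policy in the class has $m_{\xi_t}\le n^2$ at all times.*

*b. For some policy in the class and some $t_0$, we have $m_{\xi_t}>t-t_0$ for all sufficiently large $t$.*

*Proof.* The two cases are clearly exclusive. Suppose that a policy in the class has $m_{\xi_T}>n^2$, and put $t_0=T-n^2$. By $(\ast)$, there are an agent $i$ and consistent joint histories $\theta,\theta'$ of length $T$ such that $\Omega(\theta,\theta')\ne0$ and agent $i$'s letters agree after position $t_0$.

For $0\le r\le n^2$, let $X_r$ be the witness matrix of the prefixes of length $t_0+r$. Let $F_r$ be the set of agents whose letters differ at some position in $(t_0,t_0+r]$. By (2), each $X_r$ with $r\geq1$ is the image of $X_{r-1}$ under a map in $\Gamma_{F_r}$. The last matrix is nonzero, so all of them are.

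These $n^2+1$ matrices are linearly dependent. Lemma 2 therefore gives an $r$ with $X_r\notin N_F$, where $F=F_r$. Because $\Gamma_F$ is finite, every matrix outside $N_F$ has an image outside $N_F$. We can thus extend the two prefixes of length $t_0+r$ forever, using letters that agree outside $F$, while keeping the witness matrix nonzero.

It remains to realize both extensions with one policy of the class. Keep the original rules before time $t_0+r$. Suppose that the extended histories of length $t\ge t_0+r$ are consistent with the rules chosen so far. Agent $i$'s two histories have independent rows and share their last $t-t_0$ letters, so $m_{\xi_t}>t-t_0$.

An agent outside $F$ needs the same next action at both of its histories. An agent in $F$ may need different actions, but its histories differ within their last $t-t_0$ letters. In both cases, a rule that reads only the last $t-t_0$ letters can prescribe the required actions. Such a rule is TPE-compact. Induction on $t$ gives (b). □

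In case (a), agent $i$ never has more than $(|A^i||Z^i|)^{n^2}$ TPE labels. In case (b), some agent has at least two observations. If the model is positive, all of that agent's observation sequences occur, so it has at least $2^{t-t_0}$ labels. In positive models, the worst-case number of TPE labels is therefore either bounded or exponential in time.

The quadratic order of the bound is necessary. The following is a simple controlled counterpart of the tightness result of Béal et al. (2026).

**Example 2** (A quadratic parameter). *List the two-element subsets of $S$ as $P_1,\dots,P_L$, where $L=\binom n2$. Take one agent and a uniform initial belief. Action $0$ keeps the state and reveals it. Action $j\in\{1,\dots,L-1\}$ applies a permutation taking $P_j$ onto $P_{j+1}$. It shows a blank if the new state is in $P_{j+1}$, and reveals the state otherwise.*

*Any $L$ consecutive letters determine the current state. Indeed, if they are all blank, two successive actions $j,j'$ satisfy $j'\ne j+1$, and the state between them is the only element of $P_{j+1}\cap P_{j'}$. Hence $m_{\rm all}\le L$. On the other hand, playing $0,1,\dots,L-1$ from the two states of $P_1$ gives inequivalent histories that share their last $L-1$ letters. Hence $m_{\rm all}=m_{\rm TPE}=\binom n2$.*

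### 3.3 A Polynomial-Time Test

**Theorem 2.** *The value $m_{\rm all}\in\{0,\dots,n^2\}\cup\{\infty\}$ can be computed in polynomial time.*

*Proof.* By Theorem 1, it suffices to test whether $m_{\rm all}>k$ for each $k\le n^2$.

Call two joint histories of equal length *compatible* if each agent's actions agree at every position before which that agent's letters all agree. These are exactly the pairs that are consistent with a common policy. Thus $m_{\rm all}>k$ if and only if, for some agent $i$, there is a compatible pair with $\Omega\ne0$ in which agent $i$'s last $k$ letters agree.

Fix $i$. A deterministic automaton reading pairs of joint letters can check compatibility and the suffix condition. It records which of the agents with at least two actions already have different histories. It also records the length of agent $i$'s common suffix, capped at $k$. This takes at most $|A|(k+1)$ states.

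Attach to each input the vector
$$\big(u(x,y)^\top u(x',y'),\ u(x',y)^\top u(x,y')\big)\in\mathbb Q^{2n^2}.$$
Every pair of letters acts linearly on this vector, and $\Omega$ is a linear function of it.

For each automaton state, we compute the span of the vectors that reach it, as in the equivalence test of Tzeng (1992). Starting from the empty input, extend every retained input by every allowed pair of letters. Retain the extension only if its vector enlarges the span at its state. At most $2n^2|A|(k+1)$ inputs are retained, and they form a prefix-closed set, so all numbers have polynomial size. Finally, test whether $\Omega$ vanishes on the spans at the accepting states. □

**Corollary 1.** *If $m_{\rm all}\le k$, then for every reward function and horizon some optimal policy reads only the last $k$ letters. For fixed $k$, these models are recognizable in polynomial time, and their finite-horizon threshold problem, with the horizon in unary, is in NP.*

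*Proof.* Some TPE-compact policy is optimal, and $m_{\rm TPE}\le m_{\rm all}$. For fixed $k$, such a policy has polynomial size. It can be evaluated by propagating the distribution of the state and the last $k$ joint letters. □

The case $k=1$ contains the Dec-MDPs with independent, locally observed components. In those models $u(\theta)$ factors over the agents, and each factor is a multiple of the point mass at that agent's last observation.

## 4. Testing Bounds in Compact Occupancy MDPs

A model may fail the test of Theorem 2 only because of policies that the compact MDP does not contain. This section gives exact tests by describing the compact MDPs as linear systems with guards.

### 4.1 Guarded Linear Systems

A *guarded linear system* has finitely many locations, an initial location and an initial rational vector. It has finitely many transitions $(q,g,B,q')$, where $g$ is a rational polynomial and $B$ is a rational matrix. Such a transition leads from $(q,v)$ to $(q',vB)$, provided that $g(v)\ne0$.

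The class ACKERMANN consists of the problems solvable in time $\mathrm{Ack}(f(\text{input size}))$ for some primitive recursive $f$. It is closed under complement and under primitive recursive reductions, and its hard problems have no primitive recursive algorithm (Schmitz, 2016).

We use the following result of Benedikt, Duff, Sharad, and Worrell (2017). *Given a rational vector, finitely many polynomial maps over $\mathbb Q$ and an output polynomial, deciding whether the output vanishes after every sequence of maps is in ACKERMANN.*

It follows that reachability of a set of locations in a guarded linear system is in ACKERMANN. Add a coordinate $w_q$ for each location, initially $1$ at the initial location and $0$ elsewhere. Let the transition $(q,g,B,q')$ set $w_{q'}$ to $w_q\,g(v)$, set the other new coordinates to $0$, and replace $v$ by $vB$. The sum of the target coordinates is nonzero exactly after a valid run to a target.

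### 4.2 Testing a Given Bound

**Theorem 3.** *Given $M$ and $k\ge1$, deciding whether $m_{\rm TPE}\le k$ and deciding whether $\ell_{\rm LPE}\le k$ are both in ACKERMANN. So is deciding whether $m_{\rm TPE}<\infty$.*

*Proof.* The last claim follows from the first by Theorem 1. For each of the first two, we construct a guarded linear system in elementary time.

*Truncation.* Let $\mu_t$ be the marginal of $\xi_t$ on the state and the last $k+1$ letters of each agent, with short histories padded. A joint rule $d$ that reads at most $k$ letters acts linearly: $\mu_{t+1}=\mu_tB_d$.

For $0\le j\le k$, let $g_j(\mu)$ be the sum of the squares of all $2\times2$ minors formed from two rows of one agent whose windows share their last $j$ letters. Put $g_{-1}=1$. If $m_{\xi_t}\le k+1$, passing to $\mu_t$ merges live histories only within LPE classes. Lemma 1(a) and $(\ast)$ then give
$$g_j(\mu_t)\ne0\iff m_{\xi_t}>j.\tag{3}$$

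The system starts from $\mu_0$. For each $0\le j\le k$ and each joint rule $d$ reading the last $j$ letters, it has a loop with guard $g_{j-1}$ and matrix $B_d$. It also has an exit with guard $g_k$.

Suppose compact rules have been used up to time $t$, and the parameter was at most $k$ at all earlier times. By (1), the equivalence (3) applies at time $t$. If $m_{\xi_t}>k$, the exit is enabled. Otherwise it is disabled, and the enabled loops are exactly the compact rules. Considering the first time at which the parameter exceeds $k$, we see that some run exits if and only if $m_{\rm TPE}>k$.

*Labels.* The system tracks a list of histories for each agent. Its location records only the list lengths, each between $1$ and $k\max_i|Z^i|$. Its vector is the subtable of the occupancy state on the listed histories, padded with zeros. Initially each list holds the empty history. The targets are the locations at which some list is longer than $k$.

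A transition from a non-target location chooses an action for each listed history. It then chooses new lists among the resulting one-letter extensions. The new table is a linear function of the old one. The guard requires each agent's rows in the new table to be nonzero and pairwise independent. This is the nonvanishing of a product of sums of squares.

Rows that are independent in a subtable are independent in the full table. Along any run, the listed histories therefore lie in distinct LPE classes, and the chosen actions extend to LPE-compact rules. So reaching a target implies $\ell_{\rm LPE}>k$.

Conversely, follow an LPE-compact policy until $\ell_{\xi_t}$ first exceeds $k$, listing one representative of each class. By Lemma 1(b), the new representatives can be chosen among the extensions of the old ones. By Lemma 1(a), all the guards hold. □

## 5. Simulating Counter Machines with Compact Occupancy MDPs

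We now prove the lower bounds. Section 5.1 stores the registers of a program in an agent's belief. Section 5.2 uses compression to enforce the guards of a counter machine. Section 5.3 makes the number of labels reflect the values of a counter.

### 5.1 From Programs to Dec-POMDPs

A *program* has finitely many locations, finitely many rational registers, an initial configuration and a finite set $\Sigma$ of commands. Each command is allowed at certain locations. There it determines the next location, and it updates the registers by an affine map that may depend on a bit $a$. A command that is not allowed *crashes* the program, sending it to a single absorbing configuration. Some commands are marked *informative*.

**Lemma 3.** *From a program one can construct, in polynomial time, a positive two-agent model with the following properties.*

- *Agent 2 chooses the commands and has one observation.*
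- *Agent 1 chooses the bits $a$, and its observations $z_1,z_2,\dots$ are independent fair bits.*
- *Two consistent step-$t$ histories of agent 1 are LPE if and only if they lead to the same configuration and, when the last command is informative, have the same $z_t$.*

*Proof.* Encode a configuration as a vector $v\in\mathbb Q^D$ with one block per location. The current block contains $1$ followed by the registers, and the other blocks are zero. A crash is encoded by $v=0$. Each joint action $(a,\sigma)$ then acts by a matrix $B_{a,\sigma}$.

We make these matrices stochastic in the manner of Turakainen (1969). Take the states $(h,\eta,\kappa)\in\{1,\dots,D\}\times\{\pm1\}\times\{0,1\}$, and set
$$b_0(h,\eta,\kappa)=\frac{1+\varepsilon\eta\,v_0(h)}{4D},\qquad
p^{(a,\sigma)}\big((h,\eta,\kappa),(h',\eta',\kappa')\big)=\frac{1+\varepsilon\eta\eta'B_{a,\sigma}(h,h')}{4D}.$$
Here $\varepsilon>0$ is a rational small enough to make every entry positive. Agent 1's observation equals the new $\kappa$ with probability $3/4$ if $\sigma$ is informative, and with probability $1/2$ otherwise. Write $o_\sigma(z\mid\kappa)$ for this channel.

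Summing over $\eta$ cancels the terms that are odd in $\eta$. By induction, a history of length $t\ge1$ that leads to $v$ and ends with command $\sigma$ has
$$u(\theta)(h,\eta,\kappa)=2^{-t}\cdot\frac{1+\varepsilon^{t+1}D^{-t}\eta\,v(h)}{2D}\cdot o_\sigma(z_t\mid\kappa).$$
Agent 2 has only one consistent history, so these vectors are agent 1's rows. Each has total mass $2^{-t}$. Two of them are therefore proportional exactly when they are equal, which is the stated condition. □

A *reset machine* has finitely many locations, including an initial location $q_0$, and finitely many counters, all initially zero. Each instruction moves between two locations and increments, decrements or resets one counter. The machine is nondeterministic, and a *run* may not decrement a counter that is zero. Deciding whether some run reaches a given location is ACKERMANN-hard; this is the coverability problem for reset Petri nets (Schnoebelen, 2010).

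Define the *guard* of a decrement to be the value of its counter just before the instruction. Give every other instruction the guard $1$. A path of instructions, executed over the integers, is a run if and only if none of its guards is zero.

Benedikt et al. (2017) and Hrushovski, Ouaknine, Pouly, and Worrell (2023) enforce this condition in polynomial programs by multiplying the guards together. Our programs are affine and cannot multiply registers. Instead, we arrange that a zero guard merges agent 1's labels, after which a compact rule cannot separate them.

### 5.2 Ackermann-Completeness

**Theorem 4.** *Each of the properties $m_{\rm TPE}<\infty$, $\;m_{\rm TPE}\le1$ and $\ell_{\rm LPE}\le2$ is ACKERMANN-complete, even for positive two-agent models.*

*Proof.* Membership is Theorem 3. For hardness, take a reset machine with a target $q_f\ne q_0$. We may assume that no instruction leaves $q_f$. Build a program with the machine's counters, a register $w$ that is initially $0$, and the following commands.

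- The informative command `start` leads from a new initial location to $q_0$.
- Each machine instruction is an uninformative command. It updates the counters over the integers and sets $w\leftarrow a\cdot g$, where $g$ is its guard.
- The informative command `hold` is allowed only at $q_f$ and changes nothing.

For each fixed $a$, these updates are affine. Apply Lemma 3.

*Suppose $q_f$ is reachable.* Agent 2 plays `start`, then a run to $q_f$, then `hold` forever. Agent 1 plays $z_1$ during each machine instruction and $0$ otherwise.

After `start`, there are two classes, distinguished by the last observation $z_1$. After each instruction, we have $w=z_1g$ with $g\ne0$. So there are again two classes, now distinguished by the last action $z_1$. In both situations the truncation parameter is $1$, and the policy is compact in both senses.

After $j\ge1$ holds, the classes correspond to the pairs $(z_1,z_t)$. There are four of them, and two inequivalent histories share their last $j$ letters. Hence $\ell_{\rm LPE}\ge4$ and $m_{\rm TPE}=\infty$.

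*Suppose $q_f$ is unreachable.* Take a policy that is compact in either sense. We show that agent 1's class is always determined by one bit of its last letter.

After `start` or after a crash, all histories have the same configuration, so $z_t$ determines the class. After a machine instruction, the last action determines the class.

The remaining case is a `hold` with no crash so far. The instructions played form a path to $q_f$, so one of them had guard zero. Just after that instruction, all histories had the same configuration and formed one class, giving $m=0$ and $\ell=1$. The next rule was therefore constant. By induction, there was one class after each later instruction. Holds do not change the configuration, so $z_t$ again determines the class.

Hence $m_{\rm TPE}\le1$ and $\ell_{\rm LPE}\le2$. □

### 5.3 Undecidability

The preceding construction carries one bit through the guards. To obtain unboundedly many labels, agent 1 must keep receiving new bits. These bits can arrive after a guard has failed, so a failure no longer has a permanent effect. We handle this by running the machine in rounds and requiring successive rounds to produce smaller and smaller numbers.

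**Lemma 4.** *Let $R$ be a reset machine with a distinguished counter $\mathit{out}$. Let $\beta(t)$ be the largest value of $\mathit{out}$ over runs of length at most $t$. One can construct a positive two-agent model such that:*

*a. every LPE-compact policy satisfies $\ell_{\xi_t}\le2^{\beta(t)+2}$ for all $t$;*

*b. if $\beta$ is unbounded, then $\ell_{\rm LPE}=\infty$.*

*Proof.* Add two locations, `check` and `drain`, and two registers, $e=-1$ and $f=0$. Keep the instructions of $R$ with their guards, and add those in Table 2. The last one is called a *draw*.

| From | To | Guard | Update |
|---|---|---|---|
| any location of $R$ | `check` | $1$ | none |
| `check` | `drain` | $e-f$ | none |
| `drain` | `check` | $\mathit{out}$ | $\mathit{out}\leftarrow \mathit{out}-1,\ f\leftarrow f+1$ |
| `drain` | $q_0$ | $1$ | $e\leftarrow f$, then zero $f$ and all counters of $R$ |

*Table 2: The additional instructions.*

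A *round* starts at the beginning or just after a draw, and ends with the next draw. Its *score* is the value of $f$ just before that draw. A round is *clean* if none of its guards is zero.

A clean round completed by time $t$ simulates a run of $R$, so its score lies in $\{0,\dots,\beta(t)\}$. It also verifies that $e\ne f$ for every $f$ from $0$ up to its score. Its score is therefore less than that of the previous round, if there is one. So at most $\beta(t)+1$ consecutive rounds are clean, which gives:

> $(\ast\ast)$ Up to time $t$, a stretch of consecutive instructions with no zero guard contains at most $\beta(t)+2$ draws.

Now add three registers, $w=w'=0$ and $\gamma=1$. Each instruction becomes a command that also performs
$$(w,w',\gamma)\leftarrow(w',0,g),$$
where $g$ is its guard. One further command, `write`, is allowed everywhere and performs only
$$w'\leftarrow2w'+a\gamma.$$
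Only draws are informative. Apply Lemma 3, and note that $w$ and $w'$ are the only registers that depend on agent 1.

(a) Under an LPE-compact policy, the class of a history determines its action, and hence its next configuration. The number of classes therefore at most doubles at a draw, and it cannot increase at any other command. After a crash it is at most $2$, so assume there is no crash by time $t$.

Call an instruction *erasing* if the previous instruction had guard zero. Between these two instructions $\gamma=0$, so $w'$ stays zero. After an erasing instruction, all histories thus have $w=w'=0$. There is then one class, or two if that instruction is a draw.

Consider the stretch up to time $t$ that begins with the last erasing instruction, or at time $0$ if there is none. If it contains $h$ draws, then $\ell_{\xi_t}\le2^h$. Only its final instruction can have guard zero, and in that case it is not a draw. By $(\ast\ast)$, $h\le\beta(t)+2$.

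(b) Fix $k$. Since $\beta$ is unbounded and initially $e=-1$, agent 2 can play $k$ clean rounds with scores $k-1,k-2,\dots,0$. After each instruction, it inserts $k+1$ writes.

Agent 1 plays $0$ during instructions. In the first write after an instruction, it plays its last observation if the instruction was a draw, and $0$ otherwise. In the next $k$ writes, it plays the binary digits of the rank of its value of $w$ among the values that currently occur. There are at most $2^k$ such values, because there are only $k$ draws. Every action is a function of the current class, so the policy is LPE-compact.

Since $\gamma\ne0$, histories that were in different classes just after an instruction have different values of $w'$ after the writes. The next instruction copies these values into $w$, so no classes are lost. Each draw supplies an independent bit and doubles their number. After $k$ draws there are $2^k$ classes. □

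**Theorem 5** (Undecidability). *Deciding whether $\ell_{\rm LPE}<\infty$ is $\Sigma_1$-complete, that is, equivalent to the halting problem, even for positive two-agent models. No computable function of the model size bounds all finite values of $\ell_{\rm LPE}$.*

*Proof.* By Theorem 3, we can test whether $\ell_{\rm LPE}\le k$ for $k=1,2,\dots$. So the property is in $\Sigma_1$.

For hardness, Appendix A.1 turns a deterministic counter machine with zero tests into a reset machine in which $\mathit{out}$ is bounded exactly when the original machine halts. By Lemma 4, this holds exactly when the resulting model has $\ell_{\rm LPE}<\infty$.

Finally, a computable bound would reduce the problem to one application of Theorem 3. □

LPE also admits extremely slow growth, in contrast with Theorem 1. Let $h_0(x)=\lfloor x/2\rfloor$. Let $h_{d+1}(x)$ be the largest number of times $h_d$ can be applied to $x$ while leaving a positive value, with $h_{d+1}(0)=0$. Thus $h_1$ grows like $\log x$, $h_2$ grows like $\log^*x$, and so on through the inverse Ackermann hierarchy.

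**Corollary 2.** *For every $d$, some positive two-agent model has $\ell_{\rm LPE}=\infty$, although every LPE-compact policy satisfies $\ell_{\xi_t}\le2^{h_d(t)+2}$ for all $t$.*

*Proof.* Apply Lemma 4 to the machine in Appendix A.2. □

## 6. Discussion

### 6.1 Extrapolating from Finite Horizons

A plateau in the number of labels can last a very long time and still end. In the models of Theorem 4, the truncation parameter either stays at most $1$ or is unbounded. If a value above $1$ always appeared within a horizon that is primitive recursive in the model size, exhaustive search would decide an ACKERMANN-hard problem in primitive recursive time. So no such horizon suffices, even if every compact policy is examined.

Theorem 2 offers a practical alternative. It can be run before planning, and a finite answer guarantees a window length for all horizons and rewards.

### 6.2 Scope and Open Questions

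Our results concern exact equivalence and all reachable compact occupancy states. A heuristic search may avoid the large states for a particular reward function. Our lower bounds also use belief differences that can be exponentially small in time, so they do not address approximate clustering.

We leave two questions open. The first is the largest finite truncation parameter with $n$ states, which lies between $\binom n2$ and $n^2$. With one agent it is exactly $\binom n2$, because the witness matrices are then antisymmetric. The second is whether boundedness of the number of LPE classes over *all* policies is decidable. Our reduction relies on the restriction to compact policies.

## 7. Conclusion

We asked whether one can decide that the compact occupancy states of a Dec-POMDP stay bounded. For TPE one can: a bounded truncation parameter never exceeds $n^2$, whatever the number of agents. The exact problem is Ackermann-complete, and its relaxation to all policies gives a polynomial-time certificate. For LPE the problem is undecidable. LPE never uses more labels than TPE on a given occupancy state, but only the truncation parameter has a bound that can be computed from the model.

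## Appendix A. Two Reset Machines

Both constructions are standard, and we include them for completeness.

### A.1 Boundedness and Halting

Boundedness of reset nets was proved undecidable by Dufourd, Finkel, and Schnoebelen (1998). We use the budget argument for lossy machines (see Mayr, 2003).

Take a deterministic counter machine with zero tests, started with all counters at zero. Add a counter that is incremented between its instructions. The sum of its counters is then bounded if and only if it halts.

The reset machine uses $\mathit{out}$ as a budget. It simulates an increment by moving one unit from $\mathit{out}$ to the counter, and a decrement by moving one unit back. Each move decrements before it increments. It simulates the zero branch of a test by resetting the tested counter.

Between simulated instructions, it may *restart*. To do so, it resets $\mathit{out}$, moves any number of units from the other counters to $\mathit{out}$, and resets those counters. It then increments $\mathit{out}$ and returns to $q_0$. A pass that begins with budget $N$ keeps the total at most $N$ until this final increment, so the next budget is at most $N+1$.

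If the original machine does not halt, a faithful simulation can use up the budget exactly and then restart with $N+1$. Hence $\mathit{out}$ is unbounded.

If it halts, let $s$ bound the sum of its counters, and consider a completed pass with $N>s$. Either a zero branch resets a positive counter, or the simulation is faithful and $\mathit{out}$ is positive when the restart resets it. In both cases a unit is lost, so the next budget is at most $N$. Hence $\mathit{out}\le s+1$ always. □

### A.2 Slowly Growing Counters

By induction, each $h_d$ is nondecreasing and unbounded, and satisfies $h_d(x)<x$ for $x\ge1$. We build a subroutine $G_d$ that replaces the value $x$ of a counter $X$ by a value at most $h_d(x)$, with equality possible.

The subroutine has its own counter $Y_d$, which is zero on entry. It repeats a body any number of times, incrementing $Y_d$ after each repetition. It then resets $X$, moves any number of units from $Y_d$ to $X$, and resets $Y_d$.

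For $G_0$, the body decrements $X$ twice. For $G_{d+1}$, the body runs $G_d$ and then checks that $X\ge1$ by decrementing and incrementing it. By induction and monotonicity, the largest possible number of repetitions in $G_d$ is exactly $h_d(x)$.

The full machine increments $X$ any number of times, runs $G_d$, and moves units from $X$ to $\mathit{out}$. Then $\beta$ is unbounded and $\beta(t)\le h_d(t)$. □
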